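# Simultaneous Optimization for Concave Costs: A Short Analysis of Hierarchical Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of joining $k$ sources to a sink in a metric space by a tree, where an edge used by $j$ sources costs $f(j)$ per unit length. Goel and Estrin proved that their hierarchical matching algorithm satisfies $\mathbf{E}[\sup_f C(f)/C^*(f)]\le 1+\log k$. Here $f$ ranges over the concave, non-decreasing functions with $f(0)=0$, $C(f)$ is the cost of the algorithm's tree, and $C^*(f)$ is the optimum cost for $f$.

We give a short proof of this theorem, for the same algorithm and with the same constant. A union bound controls the expected cost of each phase. Dividing the cost of each phase by its own expectation then handles all functions at once. No martingale, residual problem or family of basis functions is needed. The proof also yields a deterministic polynomial time algorithm with guarantee $1+\log k$.

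## 1 Introduction

Suppose that several sources send data to one sink, and that streams can be compressed when they meet. The best tree depends on how much is saved by compression. If nothing is saved, it is a shortest path tree. If many streams cost no more than one, it is a Steiner tree. The same tradeoff appears in buy-at-bulk network design, where the savings come from economies of scale.

Goel and Estrin [3] showed that one tree, built without knowledge of the savings, is within a logarithmic factor of the optimum throughout this range. Their algorithm is very simple. The purpose of this note is to give an equally simple analysis.

### Problem Definition:

The input is a complete graph whose non-negative edge costs $c$ obey the triangle inequality, a set $S$ of $k\ge1$ sources, and a sink $t\notin S$. As in [3], a general connected graph is first replaced by its shortest path metric, and trees are taken in that metric. Logarithms are to base two.

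An *aggregation tree* is a tree containing $S\cup\{t\}$, and possibly other vertices. The *load* $p(e)$ of an edge is the number of sources whose path to $t$ in the tree uses $e$. Let $\mathcal F$ be the class of concave, non-decreasing functions $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. For $f\in\mathcal F$, the tree costs $\sum_e c(e)f(p(e))$.

We write $C^*(f)$ for the minimum cost of an aggregation tree, and $C(f)$ for the cost of the tree returned by the algorithm. Suprema of $C(f)/C^*(f)$ are over those $f\in\mathcal F$ with $C^*(f)>0$. Following [3], we distinguish three objectives:

- **Problem R1:** bound $\sup_f \mathbf E[C(f)/C^*(f)]$.
- **Problem R2:** bound $\mathbf E[\sup_f C(f)/C^*(f)]$.
- **Problem Det:** bound $\sup_f C(f)/C^*(f)$ for a deterministic algorithm.

A bound for **R2** implies the same bound for **R1**. The difficulty of **R2** is that $f$ may be chosen after the tree has been drawn.

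### Related Work:

Hierarchical matching descends from the algorithms of Meyerson, Munagala and Plotkin [9] and Guha, Meyerson and Munagala [6]. Goel and Estrin [3] obtain $1+\log k$ for **R2** in two stages. They first prove that the optima of the successive residual problems form a supermartingale, by exposing the random choices one at a time and applying Jensen's inequality. They then compare each phase with the optimum for an "atomic" function $\min\{x,2^i\}$, and relate those optima to $C^*(f)$. For **Det** they obtain $O(\log k)$, using pessimistic estimators built from approximately optimal trees for the atomic functions.

Goel and Post later obtained constant guarantees, first for **R1** [4] and then for simultaneous approximation [5]. The ratios in [5] are $47.45$ with high probability and $55.58$ deterministically. These bounds are asymptotically stronger, but they concern different algorithms and do not imply the theorem of [3]. The construction in [5] also relies on atomic functions, together with a rent-or-buy approximation algorithm and the light approximate shortest path trees of Khuller, Raghavachari and Young [7].

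### Our Results:

We reprove the $1+\log k$ guarantee for **R2** in Section 3. The proof consists of one lemma and one line of algebra.

Several ingredients are borrowed. From [3] we keep the Euler tour bound on a matching, an elementary concavity inequality, and the plan of dominating all the ratios by one sum over phases. In place of the supermartingale we use a union bound on the edges of an optimal tree. This device is familiar from the sampling algorithms of Gupta, Kumar and Roughgarden [2], and it appears in Goel and Post [4, Lemma 3.9 of the arXiv version].

The step that we have not seen elsewhere for this problem is to measure each phase against *its own expected cost*, rather than against an optimum. This removes the atomic functions, and makes **R2** an immediate consequence of a per-phase bound for **R1**. It also removes all NP-hard quantities from the sum over phases. As a result, Section 4 obtains $1+\log k$ for **Det** from matching computations alone.

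## 2 The Hierarchical Matching Algorithm

We recall the algorithm of [3]. In Sections 2–4 we take $k=2^h$; Appendix A extends the algorithm and both theorems to every $k$.

Start with $S_0=S$. For $i=0,\dots,h-1$, phase $i$ has two steps.

1. *Match.* Compute a minimum cost perfect matching of $S_i$, breaking ties by a fixed rule.
2. *Select.* In each matched pair, keep one endpoint, chosen by a fair coin, and make the other its child. The endpoints kept form $S_{i+1}$.

In a final phase $h$, make the only member of $S_h$ a child of $t$. Each source now has one parent, which is either $t$ or a source that survived longer. The edges therefore form an aggregation tree.

## 3 Analysis

### 3.1 Preliminaries

Let $M_i$ be the total length of the edges added in phase $i$, and let $\mu_i=\mathbf E[M_i]$. Neither quantity depends on $f$.

By induction, each member of $S_i$ enters phase $i$ as the root of a subtree with $2^i$ sources. Thus every edge added in phase $i$ has load $2^i$, and

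$$C(f)=\sum_{i=0}^{h} f(2^i)\,M_i. \tag{1}$$

The only fact about the coins that we need is that a source survives each selection with conditional probability $1/2$. In particular,

$$\Pr[s\in S_i]\le 2^{-i}\qquad\text{for every source } s. \tag{2}$$

**Lemma 3.1** *For every $f\in\mathcal F$ and every phase $i$, we have $f(2^i)\,\mu_i\le C^*(f)$.*

**Proof:** Fix an optimal tree $T$ for $f$, with loads $p(e)$. Let $H$ be the random subtree of $T$ formed by the paths from the members of $S_i$ to $t$, and let $c(H)$ be its length.

We first check that $M_i\le c(H)$. For $i=h$ this is the triangle inequality. For $i<h$, shortcut a walk around $H$ to a cycle through $S_i$ of length at most $2c(H)$. Since $|S_i|$ is even, this cycle splits into two perfect matchings, and the cheaper one costs at most $c(H)$.

An edge $e$ of $T$ lies in $H$ only if one of the $p(e)$ sources using it belongs to $S_i$. By (2) and the union bound, this has probability at most $\min\{1,p(e)/2^i\}$. Hence

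$$f(2^i)\,\mu_i\;\le\;\sum_{e\in T}c(e)\,f(2^i)\min\Big\{1,\frac{p(e)}{2^i}\Big\}\;\le\;\sum_{e\in T}c(e)\,f(p(e))\;=\;C^*(f).$$

The second inequality holds term by term: by monotonicity when $p(e)\ge 2^i$, and by concavity and $f(0)=0$ when $p(e)<2^i$. ■

### 3.2 The guarantee for problem R2

**Theorem 3.2 (Goel and Estrin [3])** *The hierarchical matching algorithm satisfies*

$$\mathbf E\left[\sup_{f}\frac{C(f)}{C^*(f)}\right]\le 1+\log k.$$

**Proof:** A phase with $\mu_i=0$ has $M_i=0$ in every outcome, so we omit such phases from the sums below. Put $\Gamma=\sum_i M_i/\mu_i$. By (1) and Lemma 3.1, in every outcome and for every $f\in\mathcal F$,

$$C(f)=\sum_i f(2^i)\,\mu_i\cdot\frac{M_i}{\mu_i}\;\le\; C^*(f)\cdot\Gamma. \tag{3}$$

The variable $\Gamma$ does not depend on $f$, and it is a sum of at most $1+\log k$ terms of mean one. ■

## 4 Derandomization

The analysis never used independence between different pairs of the same phase, so one coin per phase is enough. Halving a set with a single coin is familiar from quantile summaries [1]. Here it leaves a sample space small enough to enumerate.

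**Theorem 4.1** *Given the distances on $S\cup\{t\}$, a deterministic algorithm using $O(k^3)$ arithmetic operations finds an aggregation tree with $C(f)\le(1+\log k)\,C^*(f)$ for all $f\in\mathcal F$.*

**Proof:** In each phase $i<h$, label the two endpoints of every matched pair $0$ and $1$ by a fixed rule. Draw one fresh fair bit, and keep the endpoints with that label. Equations (1) and (2) still hold, so Section 3 applies to this process, with $\mu_i$ and $\Gamma$ now defined by its distribution.

There are only $2^h=k$ bit strings, all equally likely. Run the process on each of them, compute the $\mu_i$ as averages, and return the tree with the least $\Gamma$. This value is at most $\mathbf E[\Gamma]\le1+\log k$, so (3) gives the guarantee.

The matching of phase $i$ depends only on the first $i$ bits. We therefore solve $2^i$ matching problems on $k/2^i$ points for that phase. A minimum cost perfect matching on $r$ points takes $O(r^3)$ operations [8], for a total of $\sum_i 2^i\cdot O((k/2^i)^3)=O(k^3)$. This dominates the remaining work. ■

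## 5 Open Problems

The proof suggests two questions.

1. What is the exact guarantee of hierarchical matching? Theorem 3.2 is tight to within a factor of two. To see this, let $k=2^h$, put the sink at $0$ and the sources at $1,\dots,k$ on a line, and take $f(x)=\min\{x,1\}$, so that $C^*(f)=k$. Minimum cost matchings pair consecutive survivors, so $S_i$ has one uniformly distributed point in each successive block of $2^i$ sources. Thus $\mu_i=k/2$ for $i<h$ and $\mu_h=(k+1)/2$, which gives $\mathbf E[C(f)]/C^*(f)\ge(1+\log k)/2$.

2. Where else does the normalization in (3) help? It applies whenever the cost is a sum of a few non-negative random terms, each multiplied by a deterministic weight depending on the unknown objective, and each weighted term has expectation at most the optimum. It would be interesting to find such a decomposition for the version with many sinks raised in [3].

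## A When $k$ is not a power of two

We use the padding rule of [3]. Let $h=\lceil\log k\rceil$, and let $S_0$ consist of $S$ and $2^h-k\ge1$ dummy points located at $t$. Run phases $0,\dots,h-1$. A pair of real sources is treated as before, while any pair containing a dummy keeps a dummy.

The last survivor is a dummy, so phase $h$ is not needed. Identify all dummies with $t$ and discard loops. Each real source again has as its parent either $t$ or a real source that survived longer, so the result is an aggregation tree.

The analysis carries over, with $C^*(f)$ still the optimum of the original instance:

- An edge added in phase $i$ has load at most $2^i$. Since $f$ is non-decreasing, $C(f)\le\sum_{i=0}^{h-1}f(2^i)M_i$. This replaces (1), and the equality in (3) becomes an inequality.
- A real source survives each selection with conditional probability $1/2$ or $0$, so (2) holds for real sources.
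- In Lemma 3.1, let $H$ consist of $t$ and the paths from the real members of $S_i$. It contains the location of every member of $S_i$, so $M_i\le c(H)$ as before. Only real sources contribute edges to $H$, so the union bound is unchanged.

Now $\Gamma$ has at most $h$ terms, and Theorem 3.2 holds with $\lceil\log k\rceil<1+\log k$. For Theorem 4.1, pairs containing a dummy ignore the bit of their phase and keep a dummy chosen by a fixed rule. There are $2^h<2k$ bit strings, so the guarantee and the $O(k^3)$ bound follow as before.
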